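# Real-Time One-Tape Players Can Be Defeated in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When repeated games are played by finite automata, defeating all automata of a given size takes exponentially many states [B-P], [Ma]. Stearns [St] counted bits instead. His players are one-tape linear-bounded automata (LBAs), and he showed that $O(b)$ bits suffice to make the best response to any $b$-bit opponent in all but an $\epsilon$ fraction of the rounds. His winner tries every configuration of the loser before each move, and so takes time exponential in $b$. He left open what can be done in reasonable time, and remarked that the choice of computing device might then matter.

An efficient winner looks unlikely, because the loser could run a pseudorandom generator (compare [BuF]). But running a generator takes time too. In this paper we ask whether a machine can hide from a polynomial-time opponent *while making its own moves quickly*. For Stearns's machines the answer is no.

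**Definition 1.1.** A **game** has finite move sets $M_I$ and $M_{II}$ and a payoff function. Fix a best response $r(y)\in M_I$ to each $y\in M_{II}$. A round in which the players choose $(a,y)$ is a **mistake** if $a\neq r(y)$. We write $E(n)$ for the number of mistakes in the first $n$ rounds, and $W(n)$ for the number of steps player II's machine takes to play them. ■

We bound $E(n)$ for every $n$, since a bound on the limiting average alone would let the winner spend exponentially many rounds preparing. Let the opponent be a deterministic one-tape LBA with $s$ states and $b$ binary tape squares, whose contents are unknown to player I. For an integer $K\ge1$ put $z=2Kbs$. Constants in $O(\cdot)$ depend only on the game unless we say otherwise. We prove the following.

1. Given $b$ and the opponent's transition function, player I can guarantee
$$E(n)\le W(n)/K+O(b+K\log z)$$
using $z^{O(K)}$ steps per move. For a fixed opponent machine and fixed $K$, his memory is linear in $b$. Against machines that take a bounded number of steps per move, Stearns's theorem therefore holds with a polynomial-time winner (Section 5).

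2. Given only $b$ and $s$, player I can guarantee $E(n)\le W(n)/K+P$ using at most $P$ bits and $P$ steps per move, where $P=z^{O(K\log 2K)}$. A large secret finite control thus gives no protection (Section 6).

3. Assume that exponentially secure pseudorandom generators with linear-size circuits exist. Then the exponent $O(K)$ in the first result is optimal when $b=s$ and $K$ lies between a constant and $s^{1/10}$. Under the same assumption, a random-access machine averaging a constant number of steps per move *can* hide (Section 7).

To see what is involved, consider three strategies for player II in matching pennies.

**Strategy A.** Sweep back and forth over a table of $b$ bits, playing each bit as it is passed.

**Strategy B.** Wander over $b$ bits, rewriting them and changing direction according to a rule that depends on the tape and on player I's moves. Make a move every tenth step.

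**Strategy C.** Use the $b$ bits as the state of a good stream cipher, and play its output.

Bit counting does not separate these. Strategy A is easily learned, and C presumably cannot be learned efficiently. Strategy B seems closer to C, since player I sees neither the tape nor the head, and the tape keeps changing. Our first result puts every rule of type B on the side of A.

The reason is that the play of a fast one-tape machine is an interleaving of very small strategies, each confined to about $\log b$ squares and a bounded number of time intervals. There are only polynomially many such pieces. The winner lets them all vote, and never has to reconstruct the tape.

The closest earlier efficient methods that we know are those of Freund et al. [F+] and Sharan et al. [SKLV]. The former treat, among other opponents, automata with small cover time. The latter predict hidden Markov sources at a cost polynomial in the number of hidden states, for fixed accuracy. Our opponents have at least $2^b$ configurations, and we know of no earlier bound for them that is better than exponential in $b$.

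Our tools have well-known sources. Cutting a tape where the head seldom crosses goes back to Hennie [He] and Paterson [Pa]. The vote is the halving method [BF], [Li] in its form for "sleeping" experts [FSSW]; experts that sleep and wake repeatedly appear in [BW] and [KAW]. Section 6 uses multiplicative updates [Li], computed implicitly as in [TW]. Section 7 uses the standard iteration of a generator [Go].

## 2 The Computer Model

We use the binary machines of [St].

**Definition 2.1.** A **game-playing LBA** for player II has a finite set of states and one head on a tape of binary squares between two endmarkers. Certain **output states** are labeled with moves from $M_{II}$. A **configuration** consists of the state, tape, head position and an **input move** from $M_I$. In each step the state, scanned symbol and input move determine a new state, a new symbol and a head motion of at most one square. The endmarkers are never changed or passed.

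A configuration with an output state plays one round. The machine's move is the label of the state. Player I's simultaneous move becomes the input move, and remains so until the next such configuration. An **initialization** specifies the tape, the head position and an output state. Machines for player I are defined symmetrically. ■

We consider only initializations that always produce a next move. Formally, $W(n)$ is the number of configurations up to and including the one that plays round $n$, so $W(n)\geq n$. A machine taking at most $t$ steps per move has $W(n)\le tn$.

We describe player I's strategies as algorithms. Putting them on one fixed binary LBA costs a constant factor in space and a polynomial in time.

Given $b$, $s$ and an integer $k\ge1$, set
$$L=\lceil\log_2(2kbs)\rceil,\qquad \ell=kL,\qquad T=k(b+\ell).$$
The play is divided into **segments** of $T$ rounds, numbered $1,\dots,T$ within each segment.

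**Definition 2.2.** A **thread** is a subset of $\{1,\dots,T\}$ that has at most $k\ell$ elements and is a union of at most $k$ intervals. Let $N$ be the number of threads. A **word** is a finite sequence of pairs from $M_I\times M_{II}$. The word of a thread, in a given segment, lists the pairs played in the rounds of that thread. ■

**Definition 2.3.** A **table** is a function $h$ from words of length less than $k\ell$ to $M_{II}$. It **fits** the word $(a_1,y_1)\dots(a_p,y_p)$, where $p\le k\ell$, if
$$y_i=h\big((a_1,y_1)\dots(a_{i-1},y_{i-1})\big)\quad\text{for all } i\le p.$$ ■

A table is thus a strategy for player II that lasts $k\ell$ rounds.

## 3 LBAs as Interleavings

Fix an LBA $\mathcal A$ for player II with at most $s$ states.

**Definition 3.1.** A **seed** consists of a string of $\ell$ tape symbols and a list of $k$ **entries**. Each entry is a state, a position in $\{1,\dots,\ell\}$ and an input move.

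A seed determines a table as follows. Write the string on a scratch tape of $\ell$ squares, and run $\mathcal A$ on it from the first entry. At each output state, make the indicated move and read player I's move. When a step would take the head off the scratch tape, write the symbol required by that step and continue from the next entry, keeping the scratch tape. If the entries run out, or the computation cycles without moving in the game, play some fixed move from then on. ■

Let $F$ be the number of seeds, and put $C=12+\lceil\log_2|M_I|\rceil$.

**Lemma 3.2.** $NF\le 2^{C\ell}$.

**Proof.** We have $T+1=kb+k^2L+1\le 2^{4L}$. A thread is specified by $2k$ endpoints, so $N\le(T+1)^{2k}\le 2^{8\ell}$. There are four tape symbols, and $s\ell\le2^{2L}$. Hence $F\le4^\ell(s\ell|M_I|)^k\le2^{4\ell}|M_I|^{\ell}$. ■

**Lemma 3.3.** Suppose $\mathcal A$ has at most $b$ squares. Consider the first $T'\le T$ rounds of any segment. Let $W$ count the configurations from the one that plays the first of these rounds through the one that plays the last. Then these rounds can be partitioned into at most
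$$\frac{3(b+\ell)}{\ell}+\frac{2W}{k\ell}$$
threads, the word of each being fitted by the table of some seed.

**Proof.** Number the gaps between adjacent squares consecutively. Each step crosses at most one gap, so the gaps in some residue class modulo $\ell$ are crossed at most $W/\ell$ times in all. Cut the tape at those gaps. This gives at most $(b+1)/\ell+2$ *blocks*, each with at most $\ell$ squares. A *visit* is a maximal sequence of consecutive configurations, among the $W$ considered, with the head in one block. There are at most $1+W/\ell$ visits.

For each block, list in order the configurations whose head is in that block, and divide the list into *groups*. A group is closed as soon as it contains either the last configurations of $k$ visits or $k\ell$ output configurations.

At most $(1+W/\ell)/k$ groups are closed for the first reason, and at most $T'/(k\ell)\le W/(k\ell)$ for the second. At most one group per block is left unclosed. The number of groups is therefore at most $(b+1)/\ell+3+2W/(k\ell)$, which is within the stated bound.

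A group consists of at most $k$ runs of consecutive configurations, and each run but the last ends with the head leaving the block. The rounds played in one run form an interval. So the rounds played in a group form a thread, and these threads partition the $T'$ rounds.

Given a group, take as seed the contents of its block at the group's first configuration, together with the state, head position and input move at the start of each run. Pad the string and the list arbitrarily if they are short. The block does not change while the head is elsewhere. Within a run, the input move changes only at an output configuration, where it becomes player I's move in a round of the thread. By induction on steps, the computation in Definition 3.1, supplied with player I's moves in the thread, reproduces the group. Its table therefore fits the word of the thread. ■

Given a play of $n$ rounds, fix such a partition for each segment, including the last incomplete one. Call its members the **true threads**. They are chosen in hindsight and used only in the analysis.

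**Corollary 3.4.** The number of true threads in the first $n$ rounds is at most
$$\frac1\ell\left(3(b+\ell)+\frac{5W(n)}{k}\right).$$

**Proof.** In a complete segment, $b+\ell=T/k\le W/k$, so Lemma 3.3 gives at most $5W/(k\ell)$ threads. At most one segment is incomplete, and the values of $W$ sum to at most $W(n)$. ■

## 4 Procedure for Winning

The procedure plays one segment. Its parameter is a probability distribution $\mu$ on tables. Write $\mu(w)$ for the probability that the table fits $w$. For $|w|<k\ell$, write $\mu(w;y)$ for the probability that it fits $w$ and has value $y$ at $w$. Thus
$$\sum_y\mu(w;y)=\mu(w),\qquad \mu(w\,(a,y))=\mu(w;y)\ \text{ for every } a.$$

For a thread $I$, let $w_j(I)$ be the word of $I\cap\{1,\dots,j\}$, and let $E_j(I)$ be the number of mistakes in those rounds. In round $j$ the procedure computes, for each $y\in M_{II}$,
$$VOTE(y)=\sum_{I\ni j}2^{E_{j-1}(I)}\,\mu(w_{j-1}(I);y).$$
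It plays $r(\hat y)$, where $\hat y$ has the largest vote, ties being broken in a fixed order.

**Lemma 4.1.** Whatever player II does, for every $j\le T$,
$$\sum_I2^{E_j(I)}\mu(w_j(I))\le N.$$

**Proof.** The sum equals $N$ when $j=0$. Round $j$ changes only the terms with $j\in I$. Before the round, these total $\sum_yVOTE(y)$.

Let $y_j$ be player II's move. If there is no mistake, the new total of these terms is $VOTE(y_j)$. If there is a mistake, then $y_j\ne\hat y$, and the new total is
$$2\,VOTE(y_j)\le VOTE(y_j)+VOTE(\hat y).$$
In neither case does the sum increase. ■

## 5 Main Result

**Theorem 5.1.** For each game there is a binary game-playing LBA for player I with the following property. Let $\mathcal A$ be a binary LBA for player II with $s$ states, let $b,K\ge1$ be integers, and put $z=2Kbs$. Then player I's machine has an initialization such that

1) it uses $O(Kb+K^2\log z)$ squares in addition to a description of $\mathcal A$;

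2) it takes $z^{O(K)}$ steps per move;

3) against every initialization of $\mathcal A$ with at most $b$ squares, and for all $n$,
$$E(n)\le W(n)/K+O(b+K\log z).$$

**Proof.** Take $k=5CK$, so that $\ell=O(K\log z)$. Run the procedure afresh in each segment, with $\mu$ the distribution of the table of a uniformly random seed.

The word of a true thread has $\mu(w)\ge1/F$. By Lemmas 4.1 and 3.2, the thread contains at most $\log_2(NF)\le C\ell$ mistakes. Corollary 3.4 gives
$$E(n)\le3C(b+\ell)+W(n)/K.$$

The memory requirements are as follows.

A. The description of $\mathcal A$.

B. The moves of the current segment. These take $O(T)=O(Kb+K^2\log z)$ bits.

C. One thread and one seed. All such pairs are enumerated in turn, with each thread represented by its maximal intervals. This takes $O(\ell)$ bits.

D. The scratch computation of Definition 3.1, run against the stored moves of the thread. It has cycled if it takes more than $s\ell4^\ell$ steps without an output or a new entry. The computation and its counters take $O(\ell)$ bits.

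E. The integers $F\cdot VOTE(y)$. By Lemma 4.1 they are at most $NF$, so they take $O(\ell)$ bits.

There are $2^{O(\ell)}$ pairs in item C, and each is processed in $2^{O(\ell)}$ steps. The time per move is thus $2^{O(\ell)}=z^{O(K)}$. ■

**Corollary 5.2.** Fix $\mathcal A$, $t$ and $\epsilon>0$. With $O(b)$ bits and $b^{O(t/\epsilon+1)}$ steps per move, player I can guarantee $E(n)\le\epsilon n+O(b)$ for all $n$, against every $b$-square initialization of $\mathcal A$ that takes at most $t$ steps per move. Here $b$ is large, and the constants in $O(b)$ may depend on $\mathcal A$, $t$ and $\epsilon$.

**Proof.** Take $K=\lceil t/\epsilon\rceil$. ■

For $\epsilon<1$, an additive term of order $b$ is necessary in matching pennies. Against any deterministic player I, some table for Strategy A wins the first $b$ rounds.

The argument extends to tapes of higher dimension, with quasi-polynomial time for fixed $K$.

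**Corollary 5.3.** Fix $d$, and let the single head of $\mathcal A$ move on a $d$-dimensional cube of $b$ squares with marked boundary. Knowing $\mathcal A$ and $b$, player I can guarantee
$$E(n)\le W(n)/K+O\big(b+(K\log z)^d\big)$$
with $2^{O((K\log z)^d)}$ steps per move. The constants depend also on $d$.

**Proof.** Keep $\ell=kL$, and put $k'=k\ell^{d-1}$ and $T=k(b+\ell^d)$. Let blocks and scratch tapes be cubes of side $\ell$. Replace $k$ by $k'$ in the definitions of threads, tables, seeds and groups. Then $\log(NF)=O(\ell^d+k'L)=O(\ell^d)$.

Cut every coordinate at the same residue modulo $\ell$. A step crosses a cut for at most one residue, so some choice gives at most $W/\ell$ crossings. There are $O(1+b/\ell^d)$ blocks, and hence $O(1+b/\ell^d)+2W/(k\ell^d)$ groups in a segment. By Lemma 4.1 each contains $O(\ell^d)$ mistakes. Sum over segments as before, and take $k$ to be a large multiple of $K$. ■

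## 6 An Unknown Computer

Player II might keep his program in the finite control, where consulting it takes no time, and keep the control secret. Player I then cannot turn seeds into tables, and there are exponentially many controls to try. However, Lemma 3.3 says that the same few tables serve in every segment. This allows a good $\mu$ to be learned, even though player I never finds out which threads are true.

**Theorem 6.1.** For each game there is a binary game-playing LBA for player I with the following property. Given integers $b,s,K\ge1$, put $z=2Kbs$. For some $P=z^{O(K\log2K)}$, the machine has an initialization that uses at most $P$ squares and $P$ steps per move, and that guarantees
$$E(n)\le W(n)/K+P$$
for all $n$, against every initialized binary LBA with at most $s$ states and $b$ squares.

**Proof.** Put
$$k=(5C+16)K,\qquad D=(C+3)\ell,\qquad Q=k\ell\,(3k|M_I|)^D,\qquad R=2k\,2^{C\ell}\,Q\,|M_{II}|.$$
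Note that $D\le k\ell$ and $R=2^{O(\ell\log k)}=z^{O(K\log 2K)}$.

*The strategy.* Divide the play into *eras* of $R$ segments. At the start of an era, every table has weight 1. In each segment, run the procedure of Section 4 with $\mu$ proportional to the current weights.

At the end of the segment, call a thread *critical* if it contains exactly $D$ mistakes. For each critical thread, multiply by $\beta=1+1/N$ the weight of every table that fits its word.

*The average weight grows slowly.* In a given segment, let $x(h)\le N$ be the number of critical threads whose words $h$ fits. By Lemma 4.1, the mean of $x(h)$ under $\mu$ is at most $N2^{-D}$. Also $\beta^{x}\le e^{x/N}\le1+2x/N$ for $0\le x\le N$. One segment therefore multiplies the average weight of all tables by at most $1+2\cdot2^{-D}\le2^{3\cdot2^{-D}}$. At the end of the era,
$$\log_2(\text{average weight})\le3R\,2^{-D}.\tag{1}$$

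*Badly predicted true threads make it grow.* Call a true thread *heavy* if it contains at least $D$ mistakes. Let $U$ be the number of heavy threads in a complete era.

The part of a heavy thread up to its $D$-th mistake is a critical thread, and its word is fitted by the table of a seed of the opponent's machine. These parts are disjoint. Hence the table $h$ of some seed has its weight multiplied by $\beta$ at least $U/F$ times.

Consider the words of length less than $k\ell$ that are fitted by $h$ and contain at most $D$ mistakes. Such a word is determined by its length, the positions of its mistakes, and player I's moves at those positions. Indeed, $h$ supplies player II's moves and $r$ supplies the other moves of player I. The number of these words is at most
$$k\ell\sum_{i\le D}\binom{k\ell}{i}|M_I|^i\le k\ell\left(\frac{ek\ell\,|M_I|}{D}\right)^D\le Q.$$
A table that agrees with $h$ on these words fits every critical word that $h$ fits. Such tables make up at least a fraction $|M_{II}|^{-Q}$ of all tables. Since $\beta^N\ge2$,
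$$\log_2(\text{average weight})\ge\frac U{NF}-Q\log_2|M_{II}|.\tag{2}$$

We have $2^D\ge2^{3\ell}NF\ge6kNF$. Combining (1) and (2),
$$U\le NFQ\log_2|M_{II}|+3R\,NF\,2^{-D}\le\frac R{2k}+\frac R{2k}=\frac Rk .$$

*Counting mistakes.* A thread has at most $k\ell$ rounds, so the heavy threads of a complete era contain at most $R\ell\le RT/k$ mistakes. Over all complete eras this is at most $n/k\le W(n)/k$. An incomplete era has at most $RT$ rounds. Every true thread that is not heavy has fewer than $D$ mistakes. Corollary 3.4 now gives
$$E(n)\le(C+3)\left(3(b+\ell)+\frac{5W(n)}k\right)+\frac{W(n)}k+RT=\frac{W(n)}K+z^{O(K\log2K)}.$$

*Computing the votes.* The weights are not stored. Instead we keep the list of critical words from the current era, which has at most $RN$ members. Let $c(w)$ be the multiplicity of $w$ in the list.

For a word $p$, choose a table uniformly among those that fit $p$. Let $Z(p)$ be the expected product of $\beta^{c(w)}$ over the distinct listed words $w$ that have $p$ as a prefix and are fitted by the table. Then $Z(p)=1$ if no listed word has prefix $p$, and $Z(p)=\beta^{c(p)}$ if $|p|=k\ell$.

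Suppose $|p|<k\ell$. Given that the table has value $y$ at $p$, its values on the extensions of the different words $p\,(a,y)$ are independent. Therefore
$$Z(p)=\frac{\beta^{c(p)}}{|M_{II}|}\sum_yY(p,y),\qquad\text{where }\ Y(p,y)=\prod_{a\in M_I}Z(p\,(a,y)).$$
Whether a table fits $p$, or a listed word that does not have prefix $p$, does not depend on its values at $p$ and the extensions of $p$. It follows that
$$\mu(p;y)=\mu(p)\,\frac{Y(p,y)}{\sum_{y'}Y(p,y')}.$$
Starting from the empty word, this yields every probability the procedure needs.

The recursion for $Z$ is evaluated only at prefixes of listed words, of which there are at most $J=RN(k\ell+1)$. By induction, each $Z(p)$ is a rational number between $1$ and $\beta^{RN}$ whose denominator divides $N^{RN}|M_{II}|^J$. The votes can thus be computed exactly in time and space polynomial in $R$, $N$ and $T$, which is $z^{O(K\log2K)}$. ■

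## 7 Lower Bounds

In this section the game is matching pennies, and the results depend on the following unproved assumption.

**Hypothesis H.** There are constants $c,\delta>0$ such that, for all large $m$, some function $g:\{0,1\}^m\to\{0,1\}^{2m}$ has these two properties:

1) $g$ is computed by a circuit with at most $cm$ gates of fan-in two;

2) no circuit of size $2^{\delta m}$ distinguishes $g(x)$, for uniform $x$, from a uniform string with advantage $2^{-\delta m}$ or more.

Generators of this kind are studied in [BIO], where they are constructed from exponentially hard regular one-way functions with linear-size circuits. We may assume that every output of the circuit is a gate.

For $x_0\in\{0,1\}^m$, define $(x_i,u_i)=g(x_{i-1})$, where both halves have $m$ bits. Let $\sigma(x_0)$ be the strategy that makes one fixed opening move and then plays the bits of $u_1u_2\dots$, ignoring player I. Say that an initialized binary LBA for player I has **cost** $P$ if its numbers of states, squares and steps per move are all at most the integer $P$.

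**Lemma 7.1.** Assume H. Suppose a strategy of cost $P$ achieves $E(n)\le n/4+P$ against every $\sigma(x_0)$, for all $n\ge m$. Then $P\ge2^{\Omega(m)}$.

**Proof.** Put $q=16P$. Test a string of $qm$ bits by playing it against the strategy, after the opening move, and accepting if fewer than half of its bits cause mistakes. The test has a circuit of size $(Pm)^{O(1)}$.

It always accepts $u_1\dots u_q$, since $(qm+1)/4+P<qm/2$. On a uniform string the number of mistakes is binomial with parameter $1/2$, so it accepts with probability at most $1/2$.

Replace the $q$ applications of $g$ by uniform strings one at a time, beginning with the first. Some replacement changes the acceptance probability by at least $1/(2q)$. This gives a circuit of size $(Pm)^{O(1)}$ that distinguishes the output of $g$ from uniform with advantage at least $1/(32P)$. Hypothesis H then forces $P\ge2^{\Omega(m)}$. ■

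**Theorem 7.2.** Assume H. There are constants $\gamma>0$ and $K_0$ such that, for all large $s$ and all $K$ with $K_0\le K\le s^{1/10}$, some binary LBA $\mathcal A$ with at most $s$ states has the following property. If a strategy of cost $P$ guarantees $E(n)\le W(n)/K+P$ for all $n$, against all initializations of $\mathcal A$ with at most $s$ squares, then $P\ge s^{\gamma K}$.

**Proof.** Let $1\le v\le m$. We implement $\sigma(x_0)$ with $m$ squares for the current $x_i$ and one square for each gate of $g$. The circuit itself is built into the control.

The gates are evaluated in topological order, in batches of $v$. On a sweep to the right, the control collects the at most $2v$ values that the batch needs from outside itself. On the return sweep it writes the values of the batch. In further batches of $v$ bits, it plays $u_i$ and copies $x_i$ into the first $m$ squares.

The control remembers the batch number, the head position, its place in the handling of the batch, and at most $2v$ bits. So for some constant $c_1$ it has at most $c_1m^34^v$ states, and one application of $g$ takes at most $c_1m^2/v$ steps. Hence $W(n)\le3c_1mn/v$ for $n\ge m$.

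Take $K_0=12c_1$, $v=\lfloor\frac14\log_2s\rfloor$ and $m=\lfloor Kv/(12c_1)\rfloor$. Then $v\le m$. For large $s$, both $c_1m^34^v$ and the tape length are at most $s$. Moreover $W(n)/K\le n/4$ for $n\ge m$. Lemma 7.1 gives $P\ge2^{\Omega(m)}=s^{\Omega(K)}$. ■

For these parameters, Theorem 5.1 gives cost $s^{O(K)}$. The two bounds match up to the constant in the exponent.

**Theorem 7.3.** Assume H. In each of the following cases, a strategy of cost $P$ that guarantees $E(n)\le W(n)/K+P$ for all $n$, against all $b$-bit initializations, has $P\ge2^{\Omega(b/\log b)}$.

1) Player II's device is a certain fixed random-access machine, with unit-cost operations on words of $O(\log b)$ bits, and $K$ is a sufficiently large constant.

2) Player II's device is a certain fixed binary LBA, and $K$ is a sufficiently large fixed power of $b$.

**Proof.** Choose $m=\Theta(b/\log b)$ so that the circuit for $g$ and the values of its gates fit in $b$ bits. Include the circuit in the initialization. A random-access machine evaluates it in $O(m)$ steps, so it plays $\sigma(x_0)$ with $W(n)=O(n)$ for $n\geq m$. A fixed LBA evaluates it in $b^{O(1)}$ steps, so it has $W(n)\le b^{O(1)}n$. In both cases $W(n)/K\le n/4$ for $n\ge m$, and Lemma 7.1 applies. ■

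Thus, under H, Corollary 5.2 fails if the opponent is given random access or polynomially many steps per move. These lower bounds concern guarantees that hold at every $n$. They say nothing about the limiting average alone.

## 8 Conclusions

On one tape, unpredictability has to be paid for in steps. For each fixed $K$, a polynomial-time player makes at most one mistake for every $K$ steps of the opponent, apart from an initial allowance. The allowance and the winner's memory are linear in $b$ when the opponent's machine is fixed and known. Both are polynomial when the machine is secret.

This also supports Stearns's remark about the choice of device. Against an opponent averaging a constant number of steps per move, and for fixed $\epsilon$, polynomial time suffices on a line and quasi-polynomial time on a grid. Under Hypothesis H, nearly exponential time is needed against random access.

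Three questions remain. Theorem 7.2 uses a large finite control, so time $f(K)\,b^{O(1)}$ might be possible against a fixed machine. The factor $\log 2K$ in Theorem 6.1 may be unnecessary. Finally, Lemma 3.3 depends on there being only one head, and we do not know whether a real-time machine with two tapes can hide.
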